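# Gaussian Comparison for Chaos Processes and Sparse Long-Context Prediction under Markovian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear predictor with a long context is trained on overlapping windows of a trajectory, and its sample complexity is governed by a supremum of quadratic forms in the data. The theorem of Krahmer, Mendelson, and Rauhut controls such suprema for independent inputs, while its known extension to dependent inputs requires them to be uncorrelated. We extend the theorem to bounded features of Markov chains through a stronger comparison principle. For a chain with relaxation time $\tau$, every supremum of centered quadratic forms is at most $C\tau$ times its counterpart for Gaussian white noise, in every moment. The factor $\tau$ is optimal, and nothing is lost in the length of the trajectory or the size of the state space. The principle extends to polynomials of any degree with values in a normed space, and to data satisfying Dobrushin's condition. Its proof passes the data through an unbiased noisy channel whose output is strongly log-concave. As a consequence, the worst-case restricted isometry error of $m$ overlapping windows at sparsity $s$ is $\sqrt{\tau s\min\{s,\tau\}/m}$, up to logarithmic factors. A convex program then competes with the best sparse linear next-token predictor, without any realizability assumption, from a number of windows that is nearly linear in $s$ and polylogarithmic in the context length.

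**Index Terms:** Chaos processes, Markov processes, Gaussian comparison, Restricted isometry, Sparse prediction, Dobrushin's condition.

## I. Introduction

Sequence models are trained by sliding a window of length $\rho$ along a trajectory and predicting each observation from the window that precedes it. When $\rho$ is large, learning is feasible only if the predictor has some structure, the simplest being that it uses $s$ of the available features. With independent examples, roughly $s$ examples then suffice, up to logarithmic factors. Windows are far from independent, since any two at distance less than $\rho$ share observations. Blocking arguments [1], which underlie sparse regression for mixing processes [2], therefore extract only about $m/\rho$ independent examples from $m$ windows.

This loss is avoidable when the observations themselves are independent. The windows then form a random Toeplitz matrix, whose restricted isometry property was established with about $s^2$ rows by Haupt et al. [3], with $s^{3/2}$ rows by Rauhut, Romberg, and Tropp [4], and with $s$ rows by Krahmer, Mendelson, and Rauhut [5], in each case up to logarithms. The last result follows from a general bound on chaos processes, that is, on suprema of quadratic forms. Its proof rests on decoupling, which requires independent inputs, possibly passed through a linear filter. Discrete token sequences and hidden Markov models generally have no such representation. This leaves the following question: *do the uniform bounds for quadratic forms, and with them the nearly linear sample complexity, survive nonlinear temporal dependence?*

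Banerjee et al. [6] studied how much independence can be removed from [5]. They allow coordinates that are independent and centered conditionally on a latent process. Such coordinates are uncorrelated, which excludes even a correlated two-state chain. Basu and Michailidis [7] treat sparse estimation for Gaussian time series. For discrete autoregressions with many lags, Pandit et al. [8] require a sample size cubic in the sparsity.

Two other lines of work address parts of the question. Concentration inequalities for dependent variables [9]–[12] control a single polynomial, or the fluctuation of a supremum around its mean. They leave open the size of that mean, which is what determines the sample complexity. Expected suprema are understood for sums of functions of individual observations, both for Markov chains, where Rao [13] proved a Gaussian comparison, and under Dobrushin's condition [14], [15]. These results do not cover products of observations at arbitrary distances. Remark 2 below shows that a comparison for linear forms need not imply one for quadratic forms.

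We answer the question affirmatively, in four steps.

*First*, we show that bounded features of a Markov chain are the conditional mean of a strongly log-concave vector whose scale is of order $\sqrt\tau$, where $\tau$ is the relaxation time. The construction needs only a variance bound that persists under small reweightings of the data.

*Second*, we compare every polynomial of the data, with values in any normed space, with Gaussian chaos. This extends [5] to Markovian data and [13] to all degrees, with the optimal power of $\tau$. To our knowledge, the comparison is new in every degree above one.

*Third*, we determine the worst-case restricted isometry error of overlapping windows, up to logarithmic factors, jointly in $s$, $\tau$, and $m$.

*Fourth*, we derive an agnostic oracle inequality with a fast rate for sparse linear next-token prediction.

Several ingredients have precedents. Adding Gaussian noise to a spin system to obtain a log-concave law is used in [16], [17]. That argument needs covariance bounds under arbitrarily large external fields, which a rapidly mixing chain may fail to satisfy. We use a channel with bounded likelihood ratios, in the spirit of the unbiased locally private mechanisms of Duchi, Jordan, and Wainwright [18], so that only small fields arise. The passage from the absence of complex zeros to covariance bounds follows [19], [20], and the iteration over derivatives follows Adamczak and Wolff [21].

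Section II fixes the model. Section III states the comparison principle, and Section IV applies it to prediction. The appendices contain the full proofs.

## II. Problem setup

### A. Data generation process

We observe $X=(X_1,\dots,X_T)\in\mathbb R^{dT}$ and write $\bar X=X-\mathbb EX$. The data satisfy one of the following assumptions.

**Assumption 1 (Markovian data).** There is a Markov chain $Z_1,\dots,Z_T$ on standard Borel spaces such that $X_t=\varphi_t(Z_t)$, where $\|\varphi_t(z)\|_2\le1$ for all $z$. For an integer $\tau\ge1$, all $t\le T-\tau$, and all square-integrable $f$,
$$
\operatorname{Var}\big(\mathbb E[f(Z_{t+\tau})\mid Z_t]\big)\le\tfrac14\operatorname{Var}\big(f(Z_{t+\tau})\big).\tag{1}
$$

The chain need not be stationary, homogeneous, or reversible. Hidden Markov models and finite-order chains are included by enlarging the state. One may take $\tau$ to be the total-variation mixing time (Appendix H). For a stationary chain with absolute spectral gap $\gamma$, one may take $\tau=\lceil1/\gamma\rceil$, even if the mixing time is infinite.

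**Assumption 2 (Dobrushin's condition).** For each site $u=(t,i)\in[T]\times[d]$, we have $X_u=\varphi_u(Z_u)\in[-1,1]$, where the $Z_u$ are finite-valued and have a strictly positive joint law. Let $J_{uv}$ be the largest total-variation change in the conditional law of $Z_u$ given all other sites that results from changing site $v$ alone, and let $J_{uu}=0$. Then $\|J\|_{\rm op}\le\alpha<1$.

The second assumption permits interactions at arbitrarily long lags. We set
$$
K=\sqrt\tau\ \text{ under Assumption 1},\qquad K=(1-\alpha)^{-1}\ \text{ under Assumption 2}.
$$
Throughout, $C$ denotes a universal constant that may change between occurrences, and $G,G_1,G_2,\dots$ are independent standard Gaussian vectors. For a random element $W$ of a normed space, $\|W\|_{L_p}=(\mathbb E\|W\|^p)^{1/p}$.

### B. Sliding windows

Let $T=m+\rho$, and for $\rho<t\le T$ let $x_t=(\bar X_{t-1},\dots,\bar X_{t-\rho})\in\mathbb R^{d\rho}$. The restricted isometry error at sparsity $s$ is
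$$
D_s=\sup_{\|v\|_2\le1,\ \|v\|_0\le s}\ \bigg|\frac1m\sum_{t=\rho+1}^T\Big(\langle v,x_t\rangle^2-\mathbb E\langle v,x_t\rangle^2\Big)\bigg|,\tag{2}
$$
where $\|v\|_0$ counts nonzero entries. For isotropic windows, this is the usual restricted isometry constant.

## III. Bounds on chaos processes

Our argument uses the dependence structure through a single property.

**Definition 1 (Stability).** Let $\sigma\ge1$. A family $U=(U_1,\dots,U_n)$ with law $\mu$ is *$\sigma$-stable* if the following holds. For all measurable weights $w_i$ with values in $[e^{-1/\sigma},e^{1/\sigma}]$, the probability measure $\mu_w(du)\propto\prod_iw_i(u_i)\,\mu(du)$ satisfies
$$
\operatorname{Var}_{\mu_w}\Big(\sum_{i=1}^nf_i(U_i)\Big)\le\sigma^2\sum_{i=1}^n\|f_i\|_\infty^2\tag{3}
$$
for all bounded measurable real functions $f_i$.

**Lemma 1.** *Under Assumption 1, the family of consecutive blocks of $3\tau$ states is $12$-stable. Under Assumption 2, the family $(Z_u)$ is $4/(1-\alpha)$-stable.*

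Appendix B proves the lemma.

### A. Log-concave encoding

**Theorem 1.** *Let $U$ be $\sigma$-stable, and let $X=(\psi_1(U_1),\dots,\psi_n(U_n))\in\mathbb R^N$, where each $\psi_i$ takes values in a Euclidean ball of radius $R$ centered at the origin. For every $k\ge1$, there are random vectors $Y^1,\dots,Y^k\in\mathbb R^N$ such that:*

1. *given $U$, they are independent and $\mathbb E[Y^l\mid U]=X$;*
2. *the vector $(Y^1,\dots,Y^k)$ has a smooth density $e^{-V}$ with $\nabla^2V\succeq(19k\sigma R)^{-2}I$.*

The details appear in Appendix C.

*Proof sketch.* We encode a vector $x$ in the unit ball by perturbing the standard Gaussian density by a small multiple of $\sin\langle x,y\rangle$. The mean of the output is proportional to $x$, while the likelihood stays close to one for every $y$. Whatever outputs are observed, the posterior law of $U$ is thus one of the measures $\mu_w$. The Hessian of the logarithm of the output density equals $-I$, plus a small block-diagonal term, plus a posterior covariance. Stability bounds that covariance.

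### B. Gaussian comparison

**Theorem 2.** *Let $X$ be as in Theorem 1, and let $P$ be a polynomial of degree at most $k$ on $\mathbb R^N$ with coefficients in a normed space. For all $p\ge1$,*
$$
\|P(X)-\mathbb EP(X)\|_{L_p}\le\sum_{j=1}^k(30k\sigma R)^j\,\Big\|\big(\mathbb E\nabla^jP(X)\big)[G_1,\dots,G_j]\Big\|_{L_p}.\tag{4}
$$
*Under Assumption 1 or 2, this holds with $630kK$ in place of $30k\sigma R$.*

The proof is given in Appendix D.

*Proof sketch.* Polarization expresses $P(X)$ as the conditional mean of a multi-affine function of $Y^1,\dots,Y^k$. Using $k$ encodings makes the identity exact even for monomials with repeated variables. The encodings are jointly a Lipschitz image of a Gaussian vector. The Maurey–Pisier inequality therefore replaces one factor at a time by an independent Gaussian vector.

**Corollary 1.** *Under Assumption 1 or 2, for every bounded family $\mathcal B$ of symmetric matrices and all $p\ge1$,*
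$$
\Big\|\sup_{B\in\mathcal B}\big|\bar X^\top B\bar X-\mathbb E\bar X^\top B\bar X\big|\Big\|_{L_p}
\le CK^2\,\Big\|\sup_{B\in\mathcal B}\big|G^\top BG-\operatorname{tr}B\big|\Big\|_{L_p}.\tag{5}
$$
*In particular, the Krahmer–Mendelson–Rauhut bound (10) holds for $\bar X$ with an additional factor $CK^2$. For a single symmetric matrix,*
$$
\big\|\bar X^\top B\bar X-\mathbb E\bar X^\top B\bar X\big\|_{L_p}\le CK^2\big(\sqrt p\,\|B\|_F+p\|B\|_{\rm op}\big).\tag{6}
$$

Since (5) holds for every family, any moment bound on such a supremum for white noise transfers to Markovian data, regardless of how it was proved.

**Remark 1.** The power of $\tau$ is optimal in each degree. Let $X_t=\varepsilon_{\lceil t/\tau\rceil}$ for independent uniform signs $\varepsilon_b$, and let $P$ be the product of the sums over $k$ distinct blocks of length $\tau$. The left side of (4) is $\tau^k$. Only the term $j=k$ survives on the right, and its Gaussian factor has $L_2$ norm $\sqrt{k!}\,\tau^{k/2}$.

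**Remark 2.** The reweighting in Definition 1 cannot be omitted. For independent uniform signs $S,\varepsilon_1,\dots,\varepsilon_n$, let $X=(\varepsilon_1,S\varepsilon_1,\dots,\varepsilon_n,S\varepsilon_n)$. This vector is sub-Gaussian, and its coordinates are pairwise independent, so (3) holds for $w\equiv1$. Yet $\sum_iX_{2i-1}X_{2i}=nS$, whereas the Gaussian counterpart has order $\sqrt n$.

## IV. Bounds for sparse next-token prediction

### A. Restricted isometry of overlapping windows

Let $M=\tau\min\{s,\tau\}$ under Assumption 1 and $M=K^4$ under Assumption 2. Define
$$
\Lambda_p=\log^2(2s)\log^2(2dT)+p.
$$

**Theorem 3.** *Under Assumption 1 or 2, for all $m,\rho,s,p\ge1$,*
$$
\|D_s\|_{L_p}\le C\bigg(\sqrt{\frac{Ms\Lambda_p}m}+\frac{K^2s\Lambda_p}m\bigg).\tag{7}
$$

**Theorem 4.** *Let $s\ge2$, $\rho\ge s+\tau$, and $m\ge\max\{s,\tau\}$. There is a two-state chain satisfying Assumption 1 with $d=1$ for which*
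$$
\mathbb ED_s\ge\frac1{108}\sqrt{\frac{\tau s\min\{s,\tau\}}m}.\tag{8}
$$

These theorems are proved in Appendices E and F. When $m\ge\max\{s,\tau\}$, we have $\tau s/m\le\sqrt{\tau s\min\{s,\tau\}/m}$. Thus (7) and (8) agree up to logarithmic factors throughout the range of Theorem 4.

*Proof sketch.* For $s\ge\tau$, we apply (5) and then the white-noise estimate of [5]. For $s<\tau$, we bound each entry of the empirical covariance by applying (6) to $\tau$ subsampled chains. The lower bound uses a chain that holds each sign for $\tau$ steps and a predictor that averages two separated runs of lags.

### B. Agnostic linear prediction

Suppose that $\mathbb EX=0$, and fix a coordinate $i\in[d]$ to be predicted. The empirical and population risks are
$$
\hat{\mathcal L}(w)=\frac1m\sum_{t=\rho+1}^T\big(X_{t,i}-\langle w,x_t\rangle\big)^2,\qquad \mathcal L(w)=\mathbb E\hat{\mathcal L}(w).
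$$
Let $\hat\Sigma$ be the empirical second-moment matrix of the $m$ extended windows $(X_t,x_t)$, and let $\Sigma=\mathbb E\hat\Sigma$.

**Theorem 5.** *Suppose that Assumption 1 or 2 holds and that $\Sigma\succeq\kappa I$ for some $\kappa>0$. For $\eta\in(0,1)$, let $\delta=C_0\sqrt{Ms\Lambda_{\log(e/\eta)}/m}$, where $C_0\ge1$ is a sufficiently large universal constant, and let*
$$
\hat w\in\operatorname*{argmin}_{\|w\|_1\le\sqrt{s/\kappa}}\Big\{\hat{\mathcal L}(w)+\frac{10\delta}{\sqrt{s\kappa}}\|w\|_1\Big\}.
$$
*If $\delta\le\kappa/8$, then, with probability at least $1-\eta$,*
$$
\mathcal L(\hat w)-\min_{\|w\|_0\le s}\mathcal L(w)\le C\,\frac{Ms\Lambda_{\log(e/\eta)}}{\kappa^2m}.\tag{9}
$$

Appendix G contains the proof. The conditional mean of the next observation need not be linear, and the best linear predictor need not be sparse.

**Remark 3.** Consider the logistic autoregression in which, starting from a fixed past, the coordinates $X_{t,i}\in\{-1,1\}$ are drawn independently given the past, with
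$$
\mathbb P(X_{t,i}=x\mid\text{past})\propto\exp\Big(x\Big(b+\sum_j\Theta_jX_{t-j}\Big)_i\Big).
$$
Let $a=\big\|\sum_j|\Theta_j|\big\|_{\rm op}$, with absolute values taken entrywise. If $a<\sqrt2-1$, then Assumption 2 holds with $\alpha=2a+a^2$ (Appendix H). Theorem 3 then applies with $K$ independent of the dimension and of the lags involved.

### C. Effect of memory and context length

The memory of the source enters (7) polynomially, and (8) shows that it must. The context length enters only through $\log T$. Once an initial context has been observed, the overlap between windows therefore costs at most logarithmic factors.

Some quantitative questions remain. The logarithms in (7) are inherited from [5]. We do not claim that the dependence on $k$ or $1-\alpha$ in Theorem 2 is optimal, and Theorem 4 concerns $D_s$, not the minimax excess risk. Finally, the normalization in Assumption 1 forces $\kappa\le1/d$ in Theorem 5, whereas Assumption 2 imposes no such restriction.

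## Appendices

### A. Results used in the proofs

**Lemma 2 (Caffarelli [22]).** *If $Y$ has a smooth density $e^{-V}$ with $\nabla^2V\succeq L^{-2}I$, then $Y$ has the law of $\Psi(G)$ for an $L$-Lipschitz map $\Psi$.*

**Lemma 3 (Maurey and Pisier [23]).** *Let $f$ be a locally Lipschitz map from a Euclidean space into a finite-dimensional normed space, with $f$ and $\nabla f$ of polynomial growth. Then, for $p\ge1$,*
$$
\|f(G)-\mathbb Ef(G)\|_{L_p}\le\tfrac\pi2\,\|\nabla f(G)[G_1]\|_{L_p}.
$$

**Lemma 4 (Krahmer, Mendelson, and Rauhut [5, Theorem 3.1 and Section 4]).** *Let $\mathcal A$ be a set of matrices with radii $d_F$ and $d_{\rm op}$ in the Frobenius and operator norms. Let $\gamma_2$ be Talagrand's functional of $\mathcal A$ in the operator norm. For $p\ge1$,*
$$
\Big\|\sup_{A\in\mathcal A}\big|\|AG\|_2^2-\mathbb E\|AG\|_2^2\big|\Big\|_{L_p}\le C\Big((\gamma_2+\sqrt p\,d_{\rm op})(\gamma_2+d_F)+p\,d_{\rm op}^2\Big).\tag{10}
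$$
*Let $\Omega\subseteq[N]$ be any set of size $m$, and let $*$ denote cyclic convolution. For the maps $g\mapsto m^{-1/2}(g*v)_\Omega$ with $\|v\|_2\le1$ and $\|v\|_0\le s$,*
$$
d_F\le1,\qquad d_{\rm op}\le\sqrt{s/m},\qquad\gamma_2\le C\sqrt{s/m}\,\log(2s)\log(2N).
$$

We also use two classical facts. The Gaussian Hanson–Wright inequality [24] states that $\|G^\top BG-\operatorname{tr}B\|_{L_p}\le C(\sqrt p\|B\|_F+p\|B\|_{\rm op})$. Bonami's inequality [25] states that $\|Q\|_{L_4}\le3\|Q\|_{L_2}$ for every quadratic polynomial $Q$ in independent uniform signs.

### B. Proof of Lemma 1

**Markovian data.** Add a constant state $Z_0$, and append constant states so that $T=3\tau n$. This preserves (1). Let $U_b$ be the $b$-th block and let $S_b=Z_{3\tau b}$.

We first show that, for complex functions $\omega_b$,
$$
\mathbb E\prod_{b=1}^n\omega_b(U_b)\ne0\qquad\text{whenever }\max_b\|\omega_b-1\|_\infty\le\tfrac15.\tag{11}
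$$
For a complex square-integrable function $f$ of $S_b$, define $\mathsf T_bf=\mathbb E[\omega_b(U_b)f\mid S_{b-1}]$. By the Markov property, the expectation in (11) is the constant $\mathsf T_1\cdots\mathsf T_n1$. We have
$$
\begin{aligned}
\|\mathsf T_bf-\mathbb Ef\|_{L_2}&\le\|(\omega_b-1)f\|_{L_2}+\big\|\mathbb E[f-\mathbb Ef\mid S_{b-1}]\big\|_{L_2}\\
&\le\big(\tfrac15+\tfrac18\big)\|f\|_{L_2}\le\tfrac13\|f\|_{L_2},
\end{aligned}
$$
where

- the first line uses that conditional expectation contracts $L_2$;
- the factor $1/8$ comes from applying (1) three times, to the real and imaginary parts.

Call $f$ *regular* if $\mathbb Ef\ne0$ and $\|f-\mathbb Ef\|_{L_2}\le|\mathbb Ef|$. For such an $f$, we have $\|f\|_{L_2}\le\sqrt2\,|\mathbb Ef|$, and hence $\|\mathsf T_bf-\mathbb Ef\|_{L_2}\le|\mathbb Ef|/2$. Thus the mean of $\mathsf T_bf$ has modulus at least $|\mathbb Ef|/2$, and its standard deviation is at most $|\mathbb Ef|/2$. So $\mathsf T_bf$ is regular. Since the function $1$ is regular, (11) follows by induction.

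Now fix weights $w_b\in[e^{-1/12},e^{1/12}]$ and real functions with $|f_b|\le1$, and define
$$
\Xi(\zeta)=\mathbb E_{\mu_w}\prod_{b=1}^n\big(1+\zeta_bf_b(U_b)\big),\qquad\zeta\in\mathbb C^n.
$$
If $|\zeta_b|\le1/10$, then $|w_b(1+\zeta_bf_b)-1|\le1.1\,e^{1/12}-1<1/5$. By (11), $\Xi$ has no zero in the closed polydisc of radius $1/10$. Since $\Xi$ is affine in $\zeta_b$, it follows that $|\partial_b\Xi/\Xi|\le10$ at every point of this polydisc with $\zeta_b=0$.

Let $\Gamma_{bc}=\operatorname{Cov}_{\mu_w}(f_b,f_c)$, and fix $b$. Let $g(z)$ be the value of $\partial_b\Xi/\Xi$ at the point with $\zeta_b=0$ and $\zeta_c=z\operatorname{sign}(\Gamma_{bc})$ for $c\ne b$. The function $g$ is holomorphic and bounded by $10$ on $|z|\le1/10$, so Cauchy's estimate gives
$$
\sum_{c\ne b}|\Gamma_{bc}|=g'(0)\le100.
$$
Since $\Gamma$ is symmetric and $\Gamma_{bb}\le1$, we obtain $\|\Gamma\|_{\rm op}\le101\le12^2$. Rescaling the $f_b$ yields (3).

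**Dobrushin's condition.** Let $\sigma=4/(1-\alpha)$. Let $\nu,\nu'$ be two probability measures, and let $\nu_w,\nu'_w$ be their normalized reweightings by $w\in[e^{-1/\sigma},e^{1/\sigma}]$. For every event $A$,
$$
\nu_w(A)-\nu'_w(A)=\frac{\int w\,\big(\mathbf 1_A-\nu'_w(A)\big)\,d(\nu-\nu')}{\int w\,d\nu}\le e^{2/\sigma}\,d_{\rm TV}(\nu,\nu'),
$$
because the integrand in the numerator has oscillation at most $e^{1/\sigma}$. The influence matrix $J'$ of $\mu_w$ is therefore entrywise at most $e^{2/\sigma}J$, and
$$
\alpha':=\|J'\|_{\rm op}\le\alpha e^{(1-\alpha)/2}\le e^{-(1-\alpha)/2}\le1-\frac{1-\alpha}4.
$$

It remains to apply the standard variance bound under Dobrushin's condition (see [26]), whose proof we include. Let $n=dT$. Let $\mathsf P_u$ be conditional expectation under $\mu_w$ given all sites except $u$, and let $\mathsf P=n^{-1}\sum_u\mathsf P_u$. Write $o_v(f)$ for the largest change in $f$ caused by changing site $v$. Then $o_u(\mathsf P_uf)=0$, and $o_v(\mathsf P_uf)\le o_v(f)+J'_{uv}o_u(f)$ for $v\ne u$. Averaging over $u$ gives
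$$
\|o(\mathsf Pf)\|_2\le\Big(1-\frac{1-\alpha'}n\Big)\|o(f)\|_2.
$$
In particular, $\mathsf P^rf$ converges to the mean of $f$. Telescoping, we obtain
$$
\operatorname{Var}_{\mu_w}(f)=\sum_{r\ge0}\frac1n\sum_u\mathbb E_{\mu_w}\operatorname{Cov}\big(f,\mathsf P^rf\mid Z_{-u}\big)
\le\sum_{r\ge0}\frac{\langle o(f),o(\mathsf P^rf)\rangle}{4n}\le\frac{\|o(f)\|_2^2}{4(1-\alpha')}.
$$
For $f=\sum_uf_u(Z_u)$, we have $o_u(f)\le2\|f_u\|_\infty$. The right side is then at most $\sigma\sum_u\|f_u\|_\infty^2$, which implies (3). ∎

### C. Proof of Theorem 1

By scaling, assume that $R=1$. Set $a=1/(8k\sigma)$. For $\|x\|_2\le1$, define
$$
q_x(y)=1+a\,e^{(\|x\|_2^2-1)/2}\sin\langle x,y\rangle.
$$
Since the sine is odd and $|q_x-1|\le a$, this is a probability density with respect to the standard Gaussian measure. Gaussian integration by parts gives its mean:
$$
\mathbb E[G\,q_x(G)]=a\,e^{(\|x\|_2^2-1)/2}\,x\,\mathbb E\cos\langle x,G\rangle=\frac a{\sqrt e}\,x.\tag{12}
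$$
Moreover $q_x\ge1/2$, so for every $y$ and every direction $h$,
$$
|\log q_x|\le2a,\qquad|\partial_h\log q_x|\le2a\|h\|_2,\qquad\partial_h^2\log q_x\le\frac{\partial_h^2q_x}{q_x}\le2a\|h\|_2^2.\tag{13}
$$

Given $U$, draw $\tilde Y_i^l$ independently for $i\in[n]$ and $l\in[k]$, with density $q_{\psi_i(U_i)}$ relative to the Gaussian measure. Put $Y^l=(\sqrt e/a)\tilde Y^l$. The first assertion follows from (12).

Relative to the Gaussian measure on $\mathbb R^{kN}$, the unconditional density of $\tilde Y$ is
$$
F(y)=\mathbb E\,e^{H(U,y)},\qquad H(u,y)=\sum_{i=1}^n\sum_{l=1}^k\log q_{\psi_i(u_i)}(y_i^l).
$$
Each derivative of $H$ in $y$ is bounded, so $F$ is smooth and can be differentiated under the expectation.

Fix $y$. The measure proportional to $e^{H(u,y)}\mu(du)$ is $\mu_w$ with $w_i(u_i)=\prod_lq_{\psi_i(u_i)}(y_i^l)$. By (13), $|\log w_i|\le2ak\le1/\sigma$, so (3) applies to it. For every direction $h=(h_i^l)$,
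$$
\begin{aligned}
\partial_h^2\log F(y)&=\mathbb E_{\mu_w}\big[\partial_h^2H\big]+\operatorname{Var}_{\mu_w}\big(\partial_hH\big)\\
&\le2a\|h\|_2^2+\sigma^2\sum_{i=1}^n\Big(2a\sum_{l=1}^k\|h_i^l\|_2\Big)^2\\
&\le\big(2a+4a^2\sigma^2k\big)\|h\|_2^2\le\tfrac12\|h\|_2^2,
\end{aligned}
$$
where

- the second line uses (13) and (3), since $\partial_hH$ is a sum of functions of the individual $U_i$;
- the third line uses the Cauchy–Schwarz inequality and the value of $a$.

The Lebesgue density of $\tilde Y$ is proportional to $e^{-\|y\|_2^2/2}F(y)$, so its negative logarithm has Hessian at least $I/2$. After scaling by $\sqrt e/a$, the Hessian is at least $(128e\,k^2\sigma^2)^{-1}I$. Since $128e<19^2$, the second assertion follows. ∎

### D. Proofs of Theorem 2 and Corollary 1

The coefficients of $P$ span a finite-dimensional space, in which we work. Let $Y=(Y^1,\dots,Y^k)$ be given by Theorem 1, and set $L=19k\sigma R$ and $c=\pi L/2\le30k\sigma R$. Let $\mathbf G_j=(G_j^1,\dots,G_j^k)$, for $j\ge1$, be independent standard Gaussian vectors in $\mathbb R^{kN}$, independent of $(U,Y)$.

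**Step 1: one derivative.** We claim that every polynomial map $f$ satisfies
$$
\|f(Y)-\mathbb Ef(Y)\|_{L_p}\le c\,\|\nabla f(Y)[\mathbf G_1]\|_{L_p}.\tag{14}
$$
By Lemma 2, we may write $Y=\Psi(G)$ with $\Psi$ an $L$-Lipschitz map. Lemma 3 bounds the left side by $\frac\pi2\|\nabla f(Y)[A\mathbf G_1]\|_{L_p}$, where $A=\nabla\Psi(G)$ satisfies $\|A\|_{\rm op}\le L$ almost surely. Given $G$, the vector $L\mathbf G_1$ has the law of $A\mathbf G_1+(L^2I-AA^\top)^{1/2}\mathbf G_2$. Jensen's inequality in $\mathbf G_2$ gives (14).

**Step 2: polarization.** Write $P(x)=\sum_{r=0}^kA_r[x,\dots,x]$ with $A_r$ symmetric and $r$-linear, and define
$$
Q(y^1,\dots,y^k)=\sum_{r=0}^k\binom kr^{-1}\sum_{I\subseteq[k],\,|I|=r}A_r\big[(y^l)_{l\in I}\big].
$$
The map $Q$ is affine in each argument, and $Q(x,\dots,x)=P(x)$. The first assertion of Theorem 1 gives $\mathbb E[Q(Y)\mid U]=P(X)$. By Jensen's inequality,
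$$
\|P(X)-\mathbb EP(X)\|_{L_p}\le\|Q(Y)-\mathbb EQ(Y)\|_{L_p}.\tag{15}
$$

**Step 3: iteration.** Let $W_j=\nabla^jQ(Y)[\mathbf G_1,\dots,\mathbf G_j]$, so that $W_0=Q(Y)$. Let $\mathbb E_Y$ denote expectation over $Y$ only. Applying (14) conditionally on $\mathbf G_1,\dots,\mathbf G_j$ gives
$$
\|W_j-\mathbb E_YW_j\|_{L_p}\le c\,\|W_{j+1}\|_{L_p}\le c\,\|W_{j+1}-\mathbb E_YW_{j+1}\|_{L_p}+c\,\|\mathbb E_YW_{j+1}\|_{L_p}.
$$
Since $W_k$ does not depend on $Y$, the right side of (15) is at most $\sum_{j=1}^kc^j\|\mathbb E_YW_j\|_{L_p}$.

**Step 4: identification of the means.** Let $(k)_j=k(k-1)\cdots(k-j+1)$. Differentiating $Q$ twice in the same argument gives zero. For distinct $l_1,\dots,l_j$, conditional independence gives
$$
\begin{aligned}
\mathbb E\big[\nabla_{l_1}\cdots\nabla_{l_j}Q(Y)\mid U\big][h_1,\dots,h_j]&=\sum_{r\ge j}\frac{\binom{k-j}{r-j}}{\binom kr}A_r[h_1,\dots,h_j,X,\dots,X]\\
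&=\frac1{(k)_j}\nabla^jP(X)[h_1,\dots,h_j],
\end{aligned}
$$
because the ratio of binomial coefficients equals $(r)_j/(k)_j$. Hence
$$
\mathbb E_YW_j=\frac1{(k)_j}\sum_{l_1,\dots,l_j\text{ distinct}}\big(\mathbb E\nabla^jP(X)\big)\big[G_1^{l_1},\dots,G_j^{l_j}\big].
$$
This is an average of terms that each have the law of $(\mathbb E\nabla^jP(X))[G_1,\dots,G_j]$. The triangle inequality proves (4).

Under Assumption 1, Lemma 1 permits $\sigma=12$ and $R=\sqrt{3\tau}$. Under Assumption 2, it permits $\sigma=4K$ and $R=1$. In both cases $\sigma R\le21K$, which proves the last statement of Theorem 2.

**The quadratic case.** Apply Theorem 2 to $P(x)=\big((x-\mathbb EX)^\top B(x-\mathbb EX)\big)_{B\in\mathcal B}$, with the supremum norm. The expected gradient vanishes. With $G_\pm=(G_1\pm G_2)/\sqrt2$, the $B$-coordinate of $\nabla^2P[G_1,G_2]$ is
$$
2G_1^\top BG_2=\big(G_+^\top BG_+-\operatorname{tr}B\big)-\big(G_-^\top BG_--\operatorname{tr}B\big).
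$$
Both $G_+$ and $G_-$ are standard Gaussian vectors, so (5) follows. Taking $B=A^\top A$ transfers (10), and the Gaussian Hanson–Wright inequality gives (6). ∎

### E. Proof of Theorem 3

By (2), $D_s$ is a supremum of centered quadratic forms in $\bar X$. Corollary 1 bounds its $L_p$ norm by $CK^2$ times that of the same quantity for $G\in\mathbb R^{dT}$.

List the coordinates of $G$ in time order. After a fixed permutation of the coordinates of $v$, the Gaussian counterpart of $\langle v,x_t\rangle$ is
$$
\sum_{j=1}^{d\rho}v_j\,G_{d(t-1)+1-j}.
$$
This is coordinate $d(t-1)+1$ of the cyclic convolution of $G$ with the zero-padded vector $v$. Lemma 4, with $N=dT$ and $\Omega=\{d(t-1)+1:\rho<t\le T\}$, therefore gives
$$
\|D_s\|_{L_p}\le CK^2\bigg(\sqrt{\frac{s\Lambda_p}m}+\frac{s\Lambda_p}m\bigg).
$$
This is (7) under Assumption 2, and under Assumption 1 when $s\ge\tau$.

Now suppose that Assumption 1 holds with $s<\tau$. Let $\Delta=m^{-1}\sum_t(x_tx_t^\top-\mathbb Ex_tx_t^\top)$. Fix an entry of $\Delta$, corresponding to lags $j,j'$ and coordinates $i,i'$. Partition the times $\rho<t\le T$ into residue classes $\mathcal T_1,\dots,\mathcal T_\tau$ modulo $\tau$.

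The set $\{t-j,\,t-j':t\in\mathcal T_r\}$ meets at most two residue classes. When it is listed in increasing order, elements two positions apart thus differ by at least $\tau$. Condition (1) persists at all lags greater than $\tau$, because conditional expectation contracts variance. Hence the chain restricted to this set satisfies Assumption 1 with $2$ in place of $\tau$.

The symmetric matrix of the form $\sum_{t\in\mathcal T_r}\bar X_{t-j,i}\bar X_{t-j',i'}$ has operator norm at most $1$ and Frobenius norm at most $\sqrt{|\mathcal T_r|}$. By (6), for $q\ge1$, the chosen entry of $\Delta$ has $L_q$ norm at most
$$
\frac Cm\sum_{r=1}^\tau\Big(\sqrt{q|\mathcal T_r|}+q\Big)\le C\Big(\sqrt{\frac{\tau q}m}+\frac{\tau q}m\Big).
$$
Take $q=p+2\log(d\rho)\le C\Lambda_p$. The maximum of the $(d\rho)^2$ absolute entries obeys the same bound up to a factor $e$. Finally, $\|v\|_1^2\le s$ for every $v$ in (2), so $D_s$ is at most $s$ times this maximum. This proves (7) with $M=\tau s$. ∎

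### F. Proof of Theorem 4

Let $X_t=Z_t=\varepsilon_{\lceil t/\tau\rceil}$ for independent uniform signs $\varepsilon_b$. This is a centered Markov chain in which $Z_t$ and $Z_{t+\tau}$ are independent, so Assumption 1 holds.

Set $\ell=\max\{s,\tau\}$ and $r=\lfloor s/2\rfloor\ge s/3$. Let $v$ equal $(2r)^{-1/2}$ on the lags
$$
\{1,\dots,r\}\cup\{r+\tau,\dots,2r+\tau-1\},
$$
and zero elsewhere. Then $D_s\ge|Q|$, where
$$
Q=\frac1m\sum_t\Big(\langle v,x_t\rangle^2-\mathbb E\langle v,x_t\rangle^2\Big)=\sum_{b<b'}c_{bb'}\,\varepsilon_b\varepsilon_{b'},\qquad c_{bb'}\ge0.
$$
The coefficients have two further properties.

- Lags in different runs differ by at least $\tau$, so they refer to different blocks. These pairs alone give $\sum c_{bb'}\ge2r^2/(2r)=r$.
- The observations involved lie in an interval of at most $m+2\ell\le3m$ times, which meets at most $5m/\tau$ blocks. Two blocks used in the same window have indices differing by at most $3\ell/\tau$. Thus at most $15m\ell/\tau^2$ coefficients are nonzero.

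By the Cauchy–Schwarz inequality,
$$
\|Q\|_{L_2}=\Big(\sum c_{bb'}^2\Big)^{1/2}\ge\frac{r\tau}{\sqrt{15m\ell}}\ge\frac{s\tau}{12\sqrt{m\ell}}.
$$
Hölder's inequality gives $\|Q\|_{L_2}^3\le\|Q\|_{L_1}\|Q\|_{L_4}^2$, so Bonami's inequality yields $\|Q\|_{L_1}\ge\|Q\|_{L_2}/9$. Since $s\tau/\ell=\min\{s,\tau\}$, we obtain (8). ∎

### G. Proof of Theorem 5

We use the first-order argument for sharp oracle inequalities of [27], together with the usual decomposition of a vector into sparse pieces.

The diagonal entries of $\Sigma$ are at most one, so $\kappa\le1$. The condition on $\delta$ then implies $Ms\Lambda_{\log(e/\eta)}\le m$. Since $K^2\le M$, the first term of (7) dominates.

Apply Theorem 3 to the extended windows, after appending a constant observation, with sparsity $2s+2$ and $p=\log(e/\eta)$. Let $\Delta=\hat\Sigma-\Sigma$. If $C_0$ is large enough, Markov's inequality shows that, with probability at least $1-\eta$, every principal submatrix of $\Delta$ of size at most $2s+2$ has operator norm at most $\delta$. On this event,
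$$
|u^\top\Delta u'|\le\delta\|u\|_2\|u'\|_2\qquad\text{whenever }\|u\|_0,\|u'\|_0\le s+1.\tag{16}
$$

Let $w^\circ$ minimize $\mathcal L$ among $s$-sparse vectors, and set $v^\circ=(e_i,-w^\circ)$. Then
$$
\kappa\|v^\circ\|_2^2\le\mathcal L(w^\circ)\le\mathcal L(0)\le1.
$$
In particular, $\|w^\circ\|_1\le\sqrt{s/\kappa}$, so $w^\circ$ is feasible. Put $h=\hat w-w^\circ$, $\tilde h=(0,h)$, and $\lambda=10\delta/\sqrt{s\kappa}$. Note that $\|h\|_1\le2\sqrt{s/\kappa}$.

Sort the coordinates of $h$ by decreasing magnitude and split them into groups of size $s$. The Euclidean norm of each group after the first is at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding group. The norms of the groups thus sum to at most $\|h\|_2+\|h\|_1/\sqrt s$, and (16) gives
$$
|v^{\circ\top}\Delta\tilde h|\le\frac\delta{\sqrt\kappa}\Big(\|h\|_2+\frac{\|h\|_1}{\sqrt s}\Big),\qquad
|\tilde h^\top\Delta\tilde h|\le2\delta\|h\|_2^2+\frac{4\delta}{\sqrt{s\kappa}}\|h\|_1.
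$$
Consequently,
$$
\big\langle\nabla(\mathcal L-\hat{\mathcal L})(\hat w),h\big\rangle=2(v^\circ-\tilde h)^\top\Delta\tilde h\le\frac{2\delta}{\sqrt\kappa}\|h\|_2+4\delta\|h\|_2^2+\lambda\|h\|_1.\tag{17}
$$
The optimality of $\hat w$ and the sparsity of $w^\circ$ give
$$
\langle\nabla\hat{\mathcal L}(\hat w),h\rangle\le\lambda\big(\|w^\circ\|_1-\|\hat w\|_1\big)\le\lambda\big(2\sqrt s\,\|h\|_2-\|h\|_1\big).\tag{18}
$$
Therefore,
$$
\begin{aligned}
\mathcal L(\hat w)-\mathcal L(w^\circ)&=\langle\nabla\mathcal L(\hat w),h\rangle-\tilde h^\top\Sigma\tilde h\\
&\le\frac{22\delta}{\sqrt\kappa}\|h\|_2-\frac\kappa2\|h\|_2^2\le\frac{242\,\delta^2}{\kappa^2},
\end{aligned}
$$
where

- the equality holds because $\mathcal L$ is quadratic;
- the first inequality adds (17) and (18), and uses $\Sigma\succeq\kappa I$ and $4\delta\le\kappa/2$;
- the last inequality maximizes over $\|h\|_2$.

Substituting the value of $\delta$ proves (9). ∎

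### H. Verification of the examples

**Mixing time.** Suppose that the laws of $Z_{t+\tau}$ started from any two values of $Z_t$ are within $1/4$ in total variation. Let $\mathsf Pf=\mathbb E[f(Z_{t+\tau})\mid Z_t]$. The positive self-adjoint operator $\mathsf P\mathsf P^*$ reduces the essential oscillation of a bounded function by a factor of at least four. Hence, for bounded centered $f$,
$$
\|(\mathsf P\mathsf P^*)^nf\|_{L_2}\le4^{-n}\operatorname{osc}(f)\qquad\text{for all }n.
$$
By the spectral theorem and the density of bounded functions, $\mathsf P\mathsf P^*$ has norm at most $1/4$ on centered functions. This is (1).

**Logistic autoregression.** Index the sites in time order, and write the vector of logits as $b'+Wx$, with $W$ strictly lower triangular. Let $\theta_r$ be its $r$-th entry evaluated with $x_u$ set to zero. Given all other sites, $X_u=1$ with probability $(1+\tanh H_u)/2$, where
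$$
H_u=\theta_u+\sum_rW_{ru}x_r-\frac12\sum_r\Big(\log\cosh(\theta_r+W_{ru})-\log\cosh(\theta_r-W_{ru})\Big).
$$
Since $\tanh$ is $1$-Lipschitz, flipping $x_v$ changes $H_u$ by at most $2\big(|W_{uv}|+|W_{vu}|+\sum_r|W_{ru}||W_{rv}|\big)$. Thus, entrywise,
$$
J\le|W|+|W|^\top+|W|^\top|W|.
$$
The matrix $|W|$ is a finite section of a block Toeplitz operator with symbol $\sum_j|\Theta_j|e^{\mathrm ij\omega}$, whose norm is at most $a$ for every $\omega$. Hence $\|J\|_{\rm op}\le2a+a^2$. ∎
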